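\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\g}{\mathfrak g}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assK}{Assumption K}
\newtheorem*{assV}{Assumption V}

\title{Sharp Instability of the Regularized Stein Variational Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Regularized Stein Variational Gradient Flow is designed to approach the Wasserstein Gradient Flow as a parameter $\nu$ tends to zero. Its known stability constant is doubly exponential in $\nu^{-1/2}$, and its known Fisher information bounds assume a source condition along the whole trajectory. We determine how far these results can be improved. Without any source condition, the $\cW_2$ stability constant and the Fisher information are both at most $\exp(C\nu^{-1/2})$. For stability, this order is attained on every entropy ball, in every dimension. The instability also affects ordinary data. For the Gaussian kernel on the line, \emph{every} Gaussian initialization and \emph{every} gradient-Lipschitz potential that is not entire make each quantity exceed $\exp(\nu^{-\theta})$ along a sequence $\nu\to0$, and $\theta$ approaches $1/2$ for narrow initializations. Growth of the same kind occurs in every dimension arbitrarily close to a Gaussian equilibrium, even if the source condition holds at time zero. The cause is a Runge phenomenon in the velocity field.
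\end{abstract}
\maketitle

\noindent\textbf{MSC Subject Classification.} 35Q62, 35B35, 46E22, 65C35.

\noindent\textbf{Keywords.} Stein variational gradient descent, regularization, stability, lower bounds, source condition, Runge phenomenon.

\section{Introduction}

Let $\pi\propto e^{-V}$ be a probability density on $\R^d$ from which one wishes to sample. The Wasserstein Gradient Flow (WGF) of the relative entropy $\KL(\cdot|\pi)$ is the Fokker--Planck equation \cite{JKO98}
\[
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big).
\]
It does not preserve empirical measures. Stein Variational Gradient Descent (SVGD) \cite{LW16} avoids this difficulty by smoothing the velocity with the operator $\cT_\rho f=\int k(\cdot,y)f(y)\,d\rho(y)$, and so it follows a different curve. He, Balasubramanian, Sriperumbudur and Lu \cite{HBSL} undo most of the smoothing with a resolvent. Their Regularized Stein Variational Gradient Flow (R-SVGF) is
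\begin{equation}\label{eq:flow}
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\,\big((1-\nu)\cT_{\rho_t}+\nu I\big)^{-1}\cT_{\rho_t}\nabla\log\frac{\rho_t}{\pi}\Big).
\end{equation}

We examine two of their results on small $\nu$. The first concerns the stability constant
\[
\Lambda_\nu(\rho_0,t):=\sup_{\sigma_0\ne\rho_0}\frac{\cW_2(\rho_t,\sigma_t)}{\cW_2(\rho_0,\sigma_0)},
\]
where $(\sigma_t)$ is a second solution of \eqref{eq:flow} with finite second moment. When both initial entropies are bounded, \cite[Theorem 8]{HBSL} bounds this ratio by $\exp(\exp(C\nu^{-1/2}))$. For the WGF with $\|\nabla^2V\|\le L_V$, the corresponding constant is at most $e^{L_Vt}$. One may therefore suspect that the growth in $1/\nu$ is an artifact of the proof.

The second result compares the two flows in the relative Fisher information $I(\rho|\mu)=\int|\nabla\log(\rho/\mu)|^2d\rho$. For $\rho_0=\mu_0$, a bounded kernel, $\nu\le1/2$ and $\gamma_t\in(0,1/2]$, \cite[Theorem 1]{HBSL} gives
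\begin{equation}\label{eq:source}
\int_0^TI(\rho_t|\mu_t)\,dt\le C\int_0^T\nu^{2\gamma_t}\|\mathfrak I(\rho_t,\gamma_t)\|^2_{L_2(\rho_t)}dt,
\qquad \mathfrak I(\rho,\gamma):=\cT_\rho^{-\gamma}\nabla\log\frac\rho\pi .
\end{equation}
The same error term appears in their bounds on $I(\rho_t|\pi)$. It involves a \emph{source condition} on the unknown, $\nu$-dependent solution. The finite-particle Fisher information rates of \cite{HBBG26} rest on a similar hypothesis. One would like to remove it, or to impose it only at time zero.

We show that the double exponential can be reduced to a single one and no further, and that neither change to the source condition is possible. The velocity in \eqref{eq:flow} is a kernel ridge regression of $-\nabla\log(\rho_t/\pi)$. With a Gaussian kernel, this regression can be accurate where the mass lies and yet oscillate with amplitude $\nu^{-1/2+o(1)}$ in the tails. The tails carry too little mass to correct the oscillation, and its zeros stretch or compress them exponentially fast.

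The classical analogue is Runge's phenomenon, studied for Gaussian interpolation in \cite{PD05,FZ07}. For $\nu=1$, stability was proved in \cite{LLN19}, and its dependence on time was studied in \cite{CS25,BBK26}. Sharp local convergence rates for Riesz kernels on the torus appear in \cite{CCCF26}. These works do not address the limit $\nu\to0$.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We bound both $\Lambda_\nu(\rho_0,t)$ and $I(\rho_t|\pi)$ by $\exp(C\nu^{-1/2})$, with no source condition (Theorem~\ref{thm:upper}).
\item For every target with finite moments and every $K,T>0$, the supremum of $\Lambda_\nu(\rho_0,T)$ over $\KL(\rho_0|\pi)\le K$ is $\exp(\Theta(\nu^{-1/2}))$ (Theorem~\ref{thm:ball}).
\item For the Gaussian kernel on $\R$, the exponent $1/2$ in both upper bounds is optimal for each non-entire potential separately, already among fixed Gaussian initializations (Theorem~\ref{thm:all}).
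\item In every dimension, such growth occurs at times of order one for smooth perturbations of a Gaussian target. The integrand on the right of \eqref{eq:source} can be at most $\nu^{1-\varepsilon}$ at time zero (Theorem~\ref{thm:near}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} collects facts about the velocity field and the Gaussian kernel. Section~\ref{sec:stab} proves Theorems~\ref{thm:upper} and~\ref{thm:ball}. Sections~\ref{sec:all} and~\ref{sec:near} prove Theorems~\ref{thm:all} and~\ref{thm:near}.

\subsection{Notations}
\begin{itemize}
\item We take $\nu\in(0,1/2]$ and set $a=1-\nu$ and $L=\log(1/\nu)$. The WGF always starts from $\mu_0=\rho_0$.
\item $\cP_2$ is the set of probability measures with finite second moment, and $\g$ is the standard Gaussian density. We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L_2(\rho)$.
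\item $\cH$ is the reproducing kernel Hilbert space of $k$. For vector fields, all Hilbert norms are taken componentwise.
\item Constants $c,C>0$ do not depend on $\nu$. The relation $A\lesssim A'$ means $A\le\nu^{-o(1)}A'$ as $\nu\to0$, and $O(\nu^\infty)$ means $O(\nu^p)$ for every $p$. In all lower bounds, $\nu$ is sufficiently small.
\end{itemize}

\section{Preliminaries on the Velocity Field and the Gaussian Kernel}\label{sec:prelim}

The following assumptions hold throughout.

\begin{assK}
$\|\phi\|_{C_b^2}\le C\|\phi\|_{\cH}$ for all $\phi\in\cH$. This follows from \cite[Assumption K1]{HBSL}.
\end{assK}
\begin{assV}
$V\in C^2(\R^d)$, $\|\nabla^2V\|\le L_V$, and $e^{-V}$ is integrable.
\end{assV}

\subsection{The velocity field}
Let $\cA\phi=\nabla\cdot\phi-\nabla V\cdot\phi$. For $\rho\in\cP_2$, let $v=v[\rho]\in\cH^d$ be the unique solution of
\begin{equation}\label{eq:weak}
a\langle v,\phi\rangle_\rho+\nu\langle v,\phi\rangle_{\cH}=\int\cA\phi\,d\rho\qquad\text{for all }\phi\in\cH^d .
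\end{equation}
By integration by parts, \eqref{eq:flow} reads $\partial_t\rho_t+\nabla\cdot(\rho_tv[\rho_t])=0$; see \cite[Proposition 2]{HBSL}. The regularized Stein--Fisher information is
\begin{equation}\label{eq:Inu}
I_\nu(\rho):=a\|v\|_\rho^2+\nu\|v\|_{\cH}^2=\int\cA v\,d\rho\le C\big(\nu^{-1}+\|\nabla V\|_\rho^2\big).
\end{equation}
The inequality follows from $\int\cA v\,d\rho\le C\|v\|_{\cH}+\|\nabla V\|_\rho\|v\|_\rho$.

\begin{lemma}\label{lem:lip}
For $\rho,\sigma\in\cP_2$ and $w=v[\sigma]-v[\rho]$,
\[
\|w\|_\sigma+\sqrt\nu\,\|w\|_{\cH}\le C\nu^{-1/2}\big(1+\|\nabla V\|_\rho+I_\nu(\rho)^{1/2}\big)\cW_2(\rho,\sigma).
\]
\end{lemma}
\begin{proof}
Let $(X,Y)$ be an optimal coupling of $\rho$ and $\sigma$, and let $b=\nabla V+av[\rho]$. Subtracting the two instances of \eqref{eq:weak} with $\phi=w$ gives
\begin{align*}
a\|w\|_\sigma^2+\nu\|w\|_{\cH}^2
&=\E\big[\nabla\cdot w(Y)-\nabla\cdot w(X)-b(X)\cdot(w(Y)-w(X))\big]\\
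&\qquad-\E\big[(b(Y)-b(X))\cdot w(Y)\big]\\
&\le\big(C(1+\|b\|_\rho)\|w\|_{\cH}+\mathrm{Lip}(b)\|w\|_\sigma\big)\cW_2(\rho,\sigma).
\end{align*}
Now use $\|b\|_\rho\le\|\nabla V\|_\rho+I_\nu(\rho)^{1/2}$ and $\mathrm{Lip}(b)\le L_V+C\nu^{-1/2}I_\nu(\rho)^{1/2}$.
\end{proof}

By Lemma~\ref{lem:lip} and \eqref{eq:Inu}, the map $X\mapsto v[\mathrm{Law}(X)](X)$ on $L_2(\rho_0)^d$ grows at most linearly and is Lipschitz on bounded sets. Each $\rho_0\in\cP_2$ therefore has a unique global solution $\rho_t=(\Phi_t)_\#\rho_0$. Here $v_t=v[\rho_t]$ is continuous in $t$ with values in $\cH^d$, and its flow $\Phi_t$ consists of $C^2$ diffeomorphisms.

Any density $\varrho_t$ transported by this flow satisfies
\begin{equation}\label{eq:transport}
\frac d{dt}\log\frac{\varrho_t}{\pi}(\Phi_t(x))=-\cA v_t(\Phi_t(x)).
\end{equation}
If $K=\KL(\rho_0|\pi)<\infty$, this gives $\KL(\rho_t|\pi)+\int_0^tI_\nu(\rho_s)ds=K$, as in \cite{HBSL}. Consequently
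\begin{equation}\label{eq:energy}
\sqrt\nu\int_0^t\|v_s\|_{\cH}\,ds\le\int_0^tI_\nu(\rho_s)^{1/2}ds\le\sqrt{Kt},\qquad \|\nabla V\|_{\rho_t}^2\le4L_V(K+d).
\end{equation}
The last bound uses the known sub-Gaussianity of the score \cite{AC24}; a related bound is applied to SVGD in \cite{LGLN}. Indeed, integrating $e^{-V(x-\xi)}\ge e^{-V(x)+\xi\cdot\nabla V(x)-L_V|\xi|^2/2}$ gives $\int e^{\xi\cdot\nabla V}d\pi\le e^{L_V|\xi|^2/2}$. Averaging over $\xi\sim\mathcal N(0,I/(2L_V))$ gives $\int e^{|\nabla V|^2/(4L_V)}d\pi\le2^{d/2}$, and the Donsker--Varadhan inequality concludes.

\subsection{The Gaussian kernel}\label{sec:gauss}
Let $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$, $\beta=\sqrt{1+4/\ell^2}$ and $B=(\beta-1)/(\beta+1)$. For $d=1$, the eigenvalues and orthonormal eigenfunctions of $\cT_\g$ are \cite[Section 4.3.1]{RW06}
\[
\lambda_j=(1-B)B^j,\qquad e_j(x)=\beta^{1/4}e^{-(\beta-1)x^2/4}\,\He_j(\sqrt\beta x)/\sqrt{j!},\qquad j\ge0,
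\]
where $\He_j$ is the monic Hermite polynomial. They satisfy
\begin{equation}\label{eq:rec}
\sqrt\beta\,xe_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1},\qquad e_j'=\sqrt{\beta j}\,e_{j-1}-\tfrac{\beta-1}2xe_j .
\end{equation}
For general $d$, the eigenpairs $(\lambda_\alpha,e_\alpha)$ are tensor products, and $(\sqrt{\lambda_\alpha}e_\alpha)$ is an orthonormal basis of $\cH$. For $s>0$ and $x,y\in\R^d$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\sum_\alpha B^{s|\alpha|}|e_\alpha(x+iy)|^2=\Big(\frac\beta{1-B^{2s}}\Big)^{d/2}e^{q_s|x|^2+p_s|y|^2},
\end{equation}
where
\[
q_s=\frac12\Big(1-\beta\frac{1-B^s}{1+B^s}\Big),\qquad p_s=\frac12\Big(\beta\frac{1+B^s}{1-B^s}-1\Big).
\]
Both $q_s$ and $p_s$ have negative derivative in $s$, and $q_0=1/2$, $q_1=0$, $p_1=2/\ell^2$. Define
\begin{equation}\label{eq:theta}
\theta_*=\theta_*(\ell):=\tfrac12\max_{0\le s\le1}(1-s-2q_s).
\end{equation}
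The function being maximized is strictly concave and vanishes at both endpoints, so $0<\theta_*<1/2$. As $\ell\to\infty$, $q_s\to0$ for each $s>0$, so $\theta_*(\ell)\to1/2$.

Set $\langle\cdot,\cdot\rangle_\nu=a\langle\cdot,\cdot\rangle_\g+\nu\langle\cdot,\cdot\rangle_{\cH}$. We use the following variant of the inverse regularized Christoffel function of \cite{PBV18}:
\[
N(x):=\sup\{|\phi(\zeta)|:\ \phi\in\cH,\ \|\phi\|_\nu\le1,\ \zeta\in\C^d,\ |\zeta-x|\le2\}.
\]
By Cauchy's estimates, $|\nabla^j\phi(y)|\le C_jN(x)\|\phi\|_\nu$ for $|y-x|\le1$, with $C_0=1$. The same holds for vector fields.

\begin{lemma}\label{lem:env}
Fix $\delta>0$, and let $R=\sqrt{2(1+\delta)L}$ and $N_*=\nu^{-1/2+\theta_*-\delta}$. For small $\nu$,
\[
N\le C\nu^{-1/2},\quad \int(1+|x|)^2N^2d\g\lesssim1,\quad \int_{|x|^2>2L}N^2d\g\lesssim\nu^{2\theta_*},\quad \sup_{|x|\le R}N\le N_* .
\]
\end{lemma}
\begin{proof}
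For $0<s\le1$ we have $(a+\nu/\lambda_\alpha)^{-1}\le2(\lambda_\alpha/\nu)^s$. Cauchy--Schwarz and \eqref{eq:mehler} thus give $N(x)^2\le C_s\nu^{-s}e^{q_s(|x|+2)^2}$. The first claim is the case $s=1$. The second follows by taking $s$ arbitrarily small, since $q_s<1/2$. For the last two, take the maximizer in \eqref{eq:theta}, for which $s+2q_s=1-2\theta_*$.
\end{proof}

So $N$ can approach $\nu^{-1/2}$ only in $\{|x|>R\}$, whose Gaussian mass is $\nu^{1+\delta+o(1)}\ll\nu$. This is why large velocities in the tails do not feed back into the equation.

\section{Stability}\label{sec:stab}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\rho_0\in\cP_2$ and $K=\KL(\rho_0|\pi)<\infty$. There is $C=C(d,k,L_V)$ such that, for all $t\ge0$,
\[
\Lambda_\nu(\rho_0,t)\le\exp\Big(C\nu^{-1/2}\big(\sqrt{Kt}+(1+\sqrt K)\,t\big)\Big).
\]
If $\rho_0$ is also a positive $C^1$ density, then
\[
I(\rho_t|\pi)\le3\big(1+K+I(\rho_0|\pi)\big)\exp\big(C\sqrt{Kt/\nu}\big).
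\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As in Dobrushin's argument \cite{Dob79}, transport an optimal coupling of $\rho_0$ and $\sigma_0$ by the two flows, and let $D(t)$ be the $L_2$ distance between its components. By Lemma~\ref{lem:lip},
\[
D'\le\|v[\sigma_t]-v_t\|_{\sigma_t}+\mathrm{Lip}(v_t)D\le C\nu^{-1/2}\big(1+\|\nabla V\|_{\rho_t}+I_\nu(\rho_t)^{1/2}\big)D .
\]
Gronwall's inequality and \eqref{eq:energy} give the first claim.

Next let $u_t=(\nabla\log\frac{\rho_t}\pi)\circ\Phi_t$, so that $I(\rho_t|\pi)=\|u_t\|_{\rho_0}^2$. Differentiating \eqref{eq:transport} in $x$ gives
\[
\dot u_t=-(\nabla v_t\circ\Phi_t)^\top u_t-(\nabla\cA v_t)\circ\Phi_t .
\]
We have $|\nabla\cA v_t|\le C\|v_t\|_{\cH}(1+|\nabla V|)$. By \eqref{eq:energy}, the function $y(t)=1+\sqrt K+\|u_t\|_{\rho_0}$ therefore satisfies $y'\le C\|v_t\|_{\cH}\,y$, and so $y(t)\le y(0)e^{C\sqrt{Kt/\nu}}$.
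\end{proof}

\begin{remark}
Only one of the two solutions needs finite entropy. The bound thus applies when $\sigma_0$ is an empirical measure, whereas the constant in \cite[Theorem 8]{HBSL} involves both entropies.
\end{remark}

\begin{theorem}[Matching lower bound]\label{thm:ball}
Let $k(x,y)=k_0(x-y)$ with $k_0(0)=1$ and $\nabla^2k_0(0)=-\ell^{-2}I$. Suppose that $k_0$, $\nabla k_0$ and $\nabla^2k_0$ decay faster than every power, and that $\pi$ has finite moments of all orders. Then, for all $K,T>0$,
\[
\liminf_{\nu\to0}\ \sqrt\nu\,\log\sup_{\rho_0\in\cP_2:\ \KL(\rho_0|\pi)\le K}\Lambda_\nu(\rho_0,T)\ \ge\ \frac1\ell\sqrt{\frac{KT}d}.
\]
\end{theorem}

This covers Gaussian and sufficiently smooth Mat\'ern kernels. For $T\le\min(1,K)$, it also matches the dependence of Theorem~\ref{thm:upper} on $K$ and $T$. All of our stability lower bounds use the next lemma.

\begin{lemma}\label{lem:stretch}
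Let $\rho_0\in\cP_2$ be a positive density with $\KL(\rho_0|\pi)<\infty$. For every $x$, the smallest singular value of $\nabla\Phi_t(x)$ is at most $\Lambda_\nu(\rho_0,t)$.
\end{lemma}
\begin{proof}
Take a nonzero $u\in C_c^\infty$ supported in a small ball $U$ around $\Phi_t(x)$. Let $\zeta=\nabla(u\circ\Phi_t)$ and $\sigma_0=(\mathrm{id}+s\zeta)_\#\rho_0$, so that $\cW_2(\rho_0,\sigma_0)\le s\|\zeta\|_{\rho_0}$. By Theorem~\ref{thm:upper}, Lemma~\ref{lem:lip} and Gronwall's inequality, the two flow maps differ uniformly by at most $C_*s\|\zeta\|_{\rho_0}$. The constant $C_*$ may depend on $\nu,t,\rho_0$, but not on $u$ or $s$. Taylor expansion gives
\[
\int u\,d(\sigma_t-\rho_t)\ge s\|\zeta\|_{\rho_0}^2-C_*s\|\zeta\|_{\rho_0}\,\rho_t(U)^{1/2}\|\nabla u\|_{\rho_t}-O(s^2).
\]
The left side is at most $\|\nabla u\|_{\rho_t}\cW_2(\rho_t,\sigma_t)+O(s^2)$. Letting $s\to0$, we get
\[
\Lambda_\nu(\rho_0,t)\ge\|\zeta\|_{\rho_0}/\|\nabla u\|_{\rho_t}-C_*\rho_t(U)^{1/2}.
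\]
Since $\zeta=(\nabla\Phi_t)^\top\nabla u\circ\Phi_t$, shrinking $U$ proves the claim.
\end{proof}

In this proof $\KL(\sigma_0|\pi)\to\KL(\rho_0|\pi)$ as $s\to0$. Our lower bounds therefore persist when both initial entropies are required to be bounded.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Fix $0<K_1<K_2<K$ and set
\[
m=\ell\sqrt{\frac{K_1\nu}{dT}},\qquad r=\frac m{\nu\ell^2},\qquad\text{so that}\qquad rT=\frac{K_1}{dm}=\frac1\ell\sqrt{\frac{K_1T}{d\nu}} .
\]
Choose $x_0$ with $|x_0|=\nu^{-1/8}$. Let $\varrho$ be a fixed smooth bump density, rescaled to the ball of radius $e^{-K_2/(dm)}$ around $x_0$, and let $\rho_0=(1-m)\pi+m\varrho$. By convexity, $\KL(\rho_0|\pi)\le K_2+Cm|x_0|^2\le K$.

Put $X_t=\Phi_t(x_0)$ and
\[
\bar v_t=-\frac m\nu\nabla k_0(\cdot-X_t)-\frac m{\nu+am}\,k_0(\cdot-X_t)\nabla V(X_t).
\]
Since $\nabla k_0(0)=0$, we have $\nabla\bar v_t(X_t)=rI$, and the reproducing property gives
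\begin{equation}\label{eq:atom}
am\,\bar v_t(X_t)\cdot\phi(X_t)+\nu\langle\bar v_t,\phi\rangle_{\cH}=m\,\cA\phi(X_t).
\end{equation}
Let $w_t=v_t-\bar v_t$, and let $t_*\le T$ be maximal with $\int_0^{t_*}\|w_t\|_{\cH}dt\le1$. Three facts hold on $[0,t_*]$.

First, $|\dot X_t|\le C(1+|X_t|+\|w_t\|_{\cH})$, so $c|x_0|\le|X_t|\le C|x_0|$.

Second, positive definiteness gives $\|\nabla^2k_0\|\le\ell^{-2}$, so $\mathrm{Lip}(v_t)\le r+C|x_0|+C\|w_t\|_{\cH}$. The transported bump therefore lies within distance $e^{-(K_2-K_1)/(dm)+C|x_0|}=O(\nu^\infty)$ of $X_t$.

Third, $\bar v_t$ and $\cA\bar v_t$ are $O(\nu^\infty)$ on the ball $\{|x|\le c|x_0|/2\}$ and $O(\nu^{-C})$ everywhere. Trajectories starting in $\{|x|\le c|x_0|/4\}$ stay in that ball, and the others carry $\pi$-mass $O(\nu^\infty)$. Hence $\pi_t=(\Phi_t)_\#\pi$ satisfies $\int(|\bar v_t|+|\cA\bar v_t|)\,d\pi_t=O(\nu^\infty)$.

Subtract \eqref{eq:atom} from \eqref{eq:weak} with $\phi=w_t$. By these facts,
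\begin{align*}
a\|w_t\|_{\rho_t}^2+\nu\|w_t\|_{\cH}^2&=\int(\cA w_t-a\bar v_t\cdot w_t)\,d(\rho_t-m\delta_{X_t})\\
&=(1-m)\int\cA v_t\,d\pi_t+O(\nu^\infty)(1+\|w_t\|_{\cH}).
\end{align*}
By \eqref{eq:transport}, $\int_0^{t_*}\!\int\cA v_t\,d\pi_t\,dt=-\KL(\pi_{t_*}|\pi)\le0$. Thus $\int_0^{t_*}\|w_t\|_{\cH}^2dt=O(\nu^\infty)$, which forces $t_*=T$. All singular values of $\nabla\Phi_T(x_0)$ are then $e^{rT+o(1)}$. Apply Lemma~\ref{lem:stretch} and let $K_1\uparrow K$.
\end{proof}

\section{Instability from Gaussian Initializations}\label{sec:all}

The initial density in Theorem~\ref{thm:ball} depends on $\nu$ and contains a narrow spike. Neither feature is needed for instability. From now on, $k$ is the Gaussian kernel of Section~\ref{sec:gauss}.

\begin{theorem}[Every non-entire potential]\label{thm:all}
Let $d=1$ and $\rho_0=\mathcal N(x_0,s_0^2)$. Suppose that $V$ is not the restriction of an entire function. Then, for every $T>0$ and $0<\theta<\theta_*(\ell/s_0)$,
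\begin{gather*}
\limsup_{\nu\to0}\ \nu^\theta\log\sup_{t\le T}\Lambda_\nu(\rho_0,t)=\infty,\\
\limsup_{\nu\to0}\ \nu^\theta\log\int_0^T\min\{I(\rho_t|\pi),I(\rho_t|\mu_t)\}\,dt=\infty .
\end{gather*}
\end{theorem}

\begin{remark}
Since $\theta_*(\ell/s_0)\to1/2$ as $s_0\to0$, the exponent $1/2$ in Theorem~\ref{thm:upper} cannot be lowered for any such target and any bandwidth. One example is the strongly convex potential $x^2/2+\log\cosh x$. Another is the test problem of \cite[Section 7]{HBSL}, run with a fixed bandwidth. There $\rho_0=\mathcal N(-10,1)$ and $\pi=\frac13\mathcal N(-2,1)+\frac23\mathcal N(2,1)$, so $V'(x)=x-2\tanh(2x+\frac12\log2)$ has complex poles.
\end{remark}

The proof shows that $v_0$ has a very steep zero in the tail and that this zero survives long enough to act. We start with two lemmas that hold in every dimension.

\subsection{Feedback and stagnation points}
In this subsection, $\rho_0$ is a smooth density with $\g/2\le\rho_0\le2\g$, and $\delta,R,N_*$ are as in Lemma~\ref{lem:env}.

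\begin{lemma}\label{lem:feed}
Let $E\ge\sqrt\nu$. Suppose that $\|v_s\|_\nu\le E$ for $s\le t$ and that $tEN_*\le1$. Then, uniformly over $\|\phi\|_\nu\le1$,
\[
\Big|\int v_t\cdot\phi\,d(\rho_t-\rho_0)\Big|\lesssim E(tEN_*+\nu^\delta),\qquad
\Big|\int\cA\phi\,d(\rho_t-\rho_0)\Big|\lesssim E(t+\nu^\delta).
\]
If $V=|x|^2/2$ and $U_t=\int_0^tv_s\,ds$, then also
\[
\Big|\int\cA\phi\,d(\rho_t-\rho_0)-\int U_t\cdot\nabla\cA\phi\,d\rho_0\Big|\lesssim E\big(t^2EN_*+(1+t)\nu^\delta\big).
\]
\end{lemma}
\begin{proof}
Write $\int F\,d(\rho_t-\rho_0)=\int(F\circ\Phi_t-F)\,d\rho_0$, and split the integral at $|x|=R$.

For $|x|\le R$, a continuity argument gives $|\Phi_s(x)-x|\le sEN(x)\le1$. It follows that $|\Phi_t(x)-x-U_t(x)|\le C(tEN(x))^2$. By Taylor's formula, the three integrands are bounded respectively by
\[
CtE^2N_*N^2,\qquad C(1+|x|)\,tEN^2,\qquad C(1+|x|)\,t^2E^2N_*N^2 .
\]
These are integrated using Lemma~\ref{lem:env}.

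For $|x|>R$, use $N\le C\nu^{-1/2}$ and $|\Phi_t(x)-x|\le CtE\nu^{-1/2}$. The first integrand is at most $CE/\nu$. Since $\nu^{-1/2}\le E/\nu$, the other two are at most $C(1+t)(1+|x|)E/\nu$. Finally, $\int_{|x|>R}(1+|x|)\,d\g\lesssim\nu^{1+\delta}$.
\end{proof}

\begin{lemma}\label{lem:sink}
Let $|z|\le C\sqrt L$ and $M>0$, and let $\omega$ be a fixed positive power of $\nu$. Suppose that $|v_s(z)|<\omega^3M$ and $\mathrm{Lip}(\nabla v_s)\le M/\omega$ for all $s\le t$. Matrix inequalities below are in the sense of quadratic forms.
\begin{itemize}
\item[(i)] If $\nabla v_s(z)\succeq2\omega MI$ for $s\le t$, then $\Lambda_\nu(\rho_0,t)\ge e^{\omega Mt}$.
\item[(ii)] If $\nabla v_s(z)\preceq-2\omega MI$ for $s\le t$, and either $t\le1$ or $\pi=\g$, then $I(\rho_t|\mu)\ge\nu^Ce^{\omega Mt/2}-1$ for $\mu\in\{\pi,\mu_t\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D$ be the ball of radius $\omega^2$ around $z$. In case (i), $\nabla v_s\succeq\omega MI$ on $D$, and $v_s$ points strictly outward on $\partial D$. The trajectory that reaches $z$ at time $t$ has therefore stayed in $D$, and Lemma~\ref{lem:stretch} applies.

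In case (ii), $D$ is forward invariant by the same reasoning. The set $F=\Phi_t(D)\subset D$ satisfies $|F|\le Ce^{-d\omega Mt}$ and $\rho_t(F)=\rho_0(D)\ge\nu^C$.

We claim that $|\log\mu|\le CL$ on the unit ball $D_1$ around $z$. This is clear for $\mu=\pi$. If $\pi=\g$, the maximum principle gives $\g/2\le\mu_t\le2\g$. If $t\le1$, use the Feynman--Kac formula
\[
\mu_t(x)=\E\big[\rho_0(Z_t)e^{\int_0^t\Delta V(Z_s)ds}\big],\qquad dZ_s=\nabla V(Z_s)\,ds+\sqrt2\,dW_s,\quad Z_0=x .
\]
With Jensen's inequality and $\E|Z_t|^2\le C(1+|x|^2)$, it gives $ce^{-C|x|^2}\le\mu_t(x)\le C$.

Now let $u=\sqrt{\rho_t/\mu}$. H\"older's inequality and the embedding $H^1(D_1)\subset L_{2+2/d}(D_1)$ yield
\[
\rho_t(F)\le\nu^{-C}|F|^{\frac1{d+1}}\|u\|_{H^1(D_1)}^2\le\nu^{-C'}e^{-\omega Mt/2}\big(1+I(\rho_t|\mu)\big).\qedhere
\]
\end{proof}

\subsection{The Runge phenomenon for the initial velocity}
Let $d=1$ and $\rho_0=\g$. Put $S=V'-x$ and $c_j=\langle S,e_j\rangle_\g$, with $c_j=0$ for $j<0$. By \eqref{eq:weak},
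\begin{equation}\label{eq:v0}
v_0=-\sum_j\frac{c_j}{a+\nu/\lambda_j}\,e_j,\qquad \|v_0\|_\nu\le\sqrt2\,\|S\|_\g .
\end{equation}

\begin{proposition}\label{prop:runge}
Suppose that $V$ is not the restriction of an entire function. For either choice of sign, there are a sequence $\nu\to0$ and points $z=O(\sqrt L)$ with
\[
v_0(z)=0,\qquad v_0'(z)=\pm\nu^{-1/2+o(1)} .
\]
\end{proposition}

The coefficients $c_j$ may be very irregular. The next lemma selects indices near which they follow a universal pattern, in the spirit of P\'olya peaks. The link between analyticity and decay at rate $e^{-Y\sqrt j}$ is due to Hille \cite{Hil40}.

\begin{lemma}\label{lem:peak}
Under the hypothesis of Proposition~\ref{prop:runge}, there are $Y>0$, $\xi\in\C\setminus\{0\}$ and a sequence $n\to\infty$ along which $c_n$ has constant sign, $|c_n|=e^{o(n)}$, and
\[
|c_{n+m}/c_n|\le4(1+|m|)e^{Y\sqrt{|m|}},\qquad c_{n+m}/c_n\to\mathrm{Re}(\xi\,i^m)\qquad\text{for all }m\in\mathbb Z .
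\]
\end{lemma}
\begin{proof}
\textbf{Step 1 (Weights).} Taking $B^s=e^{-1/\sqrt j}$ in \eqref{eq:mehler} shows that $|e_j|\le e^{C\sqrt j}$ for $j\ge1$ on each compact subset of $\C$. Since $S$ is not entire, $\sum_je^{Y\sqrt j}c_j^2=\infty$ for some $Y>0$. For $n_0$ a power of two, set
\[
w_j=e^{Y\sqrt{\min(j,n_0)}},\qquad \langle f,g\rangle_w=\sum_jw_j^2f_jg_j,\qquad M(n_0)=\|c\|_w .
\]
There are infinitely many $n_0$ with $M(n_0)\ge2M(n_0/2)$. Otherwise $M(n_0)=O(n_0)$, so $|c_j|=O(je^{-Y\sqrt j})$, which contradicts the choice of $Y$. For these $n_0$, with $M=M(n_0)$,
\begin{equation}\label{eq:mass}
\sum_{j>n_0/2}w_j^2c_j^2\ge\tfrac34M^2 .
\end{equation}

\textbf{Step 2 (An approximate recurrence).} Let $(Jf)_j=\sqrt{j+1}f_{j+1}+\sqrt jf_{j-1}$. By \eqref{eq:rec}, $J$ represents multiplication by $\sqrt\beta x$. As $S$ grows at most linearly, $\|J^pc\|_{\ell^2}\le(Cp)^{p/2}$ for $p\ge1$. Moreover $J$ is symmetric on $\ell^2$ and $w$ is eventually constant, so
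\[
\langle Jf,g\rangle_w-\langle f,Jg\rangle_w=\sum_j\sqrt{j+1}\,(w_j^2-w_{j+1}^2)(f_{j+1}g_j-f_jg_{j+1}).
\]
Since $0\le\log(w_{j+1}/w_j)\le Y/\sqrt{j+1}$, this is at most $C\|f\|_w\|g\|_w$, uniformly in $n_0$.

Let $A_p=\|J^pc\|_w$ and $r_p=A_p/A_{p-1}$. Taking $f=J^{p-1}c$ and $g=J^pc$ gives $A_p^2\le A_{p-1}A_{p+1}+CA_{p-1}A_p$, that is, $r_p\le r_{p+1}+C$. Because $A_0\ge\|S\|_\g>0$, we obtain
\[
r_1\le Cp+(A_p/A_0)^{1/p}\le Cp+C\sqrt p\,e^{Y\sqrt{n_0}/p}.
\]
Choosing $p=\lceil\varepsilon\sqrt{n_0}\rceil$ with $\varepsilon$ arbitrarily small shows that $r_1=o(\sqrt{n_0})$.

\textbf{Step 3 (Choice of $n$).} Let $b_j=w_j^2\big(c_j^2+(Jc)_j^2/r_1^2\big)$ for $j\ge0$ and $b_j=0$ otherwise, so that $\sum_jb_j=2M^2$. We claim that some $n>n_0/2$ satisfies
\[
\frac{M^2}{n^2}+\sum_{m\in\mathbb Z}\frac{b_{n+m}}{1+m^2}\le12\,w_n^2c_n^2 .
\]
Indeed, summed over $n>n_0/2$, the left side is less than $9M^2$, while the right side is at least $9M^2$ by \eqref{eq:mass}.

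For this $n$ we have $\|S\|_\g e^{-Y\sqrt n}/(4n)\le|c_n|\le\|S\|_\g$. Since $w_n/w_{n+m}\le e^{Y\sqrt{|m|}}$, the stated bound on $c_{n+m}/c_n$ holds, and $(Jc)_{n+m}=o(\sqrt n)|c_n|$ for fixed $m$. Pass to a subsequence on which $c_n$ has constant sign and each ratio $c_{n+m}/c_n$ has a limit $C_m$. Then $C_0=1$ and $C_{m+1}+C_{m-1}=0$. Take $\xi=1-iC_1$.
\end{proof}

We also need the classical Plancherel--Rotach asymptotics beyond the largest zero, with a bound that is uniform in the degree.

\begin{lemma}\label{lem:herm}
For $\tau>1$ and $m\ge-n$, define $H_{n,m}(\tau)$ by
\[
\frac{\He_{n+m}(\sqrt n(\tau+1/\tau))}{\sqrt{(n+m)!}}=D_n(\tau)\,\tau^mH_{n,m}(\tau),\qquad
D_n(\tau)=\frac{\tau^ne^{n/(2\tau^2)}}{\sqrt{1-\tau^{-2}}}\sqrt{\frac{n^n}{n!}} .
\]
On each compact interval in $(1,\infty)$, we have $\|H_{n,m}\|_{C^1}\le C(1+|m|)$, and $H_{n,m}\to1$ in $C^1$ as $n\to\infty$ with $m$ fixed.
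\end{lemma}
\begin{proof}
Start from $\He_j(x)=\E(x+iZ)^j$ with $Z\sim\mathcal N(0,1)$, and shift the contour by $i\sqrt n/\tau$. This gives $H_{n,m}=\sqrt{1-\tau^{-2}}\;\E F$, where
\[
F=\sqrt{\frac{n^mn!}{(n+m)!}}\Big(1+\frac{iZ}{\sqrt n\tau}\Big)^{n+m}e^{-i\sqrt nZ/\tau}.
\]
The bound $t^j/j!\le Ce^t/\sqrt t$, applied with $t=n+Z^2/\tau^2$ and $j=n+m$, gives $|F|\le Ce^{Z^2/(2\tau^2)}$ for all $m\ge-n$. Also
\[
\frac{\partial_\tau F}F=\frac{iZ}{\sqrt n\tau^2}\cdot\frac{i\sqrt nZ/\tau-m}{1+iZ/(\sqrt n\tau)}
\]
has modulus at most $Z^2+|mZ|$. For fixed $m$ and $Z$, $F\to e^{Z^2/(2\tau^2)}$ in $C^1$. Since $\E e^{Z^2/(2\tau^2)}=(1-\tau^{-2})^{-1/2}$, dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:runge}]
Let $n$ run through the sequence of Lemma~\ref{lem:peak}. For a constant $y>0$ chosen below, define $\nu$ by $\nu/a=y\lambda_n$. Then $L=n\log(1/B)+O(1)$. At $x=\sqrt{n/\beta}\,(\tau+1/\tau)$, formula \eqref{eq:v0} becomes $v_0(x)=-a^{-1}c_nP_n(\tau)G_n(\tau)$, where
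\[
P_n(\tau)=\beta^{1/4}e^{-(\beta-1)x^2/4}D_n(\tau),\qquad
G_n(\tau)=\sum_{m\ge-n}\frac{c_{n+m}}{c_n}\,\frac{\tau^mH_{n,m}(\tau)}{1+yB^{-m}} .
\]
For $1<\tau<1/B$, the factor $\tau^m/(1+yB^{-m})$ decays exponentially in $|m|$. By Lemmas~\ref{lem:peak} and~\ref{lem:herm}, $G_n$ converges in $C^1_{\rm loc}(1,1/B)$ to
\[
G=\mathrm{Re}(\xi\Theta),\qquad\Theta(\tau)=\sum_{m\in\mathbb Z}\frac{(i\tau)^m}{1+yB^{-m}} .
\]

Let $\vartheta(\zeta)=\prod_{j\ge0}(1-B^j\zeta)(1-B^{j+1}/\zeta)$. Kronecker's identity, a special case of Ramanujan's ${}_1\psi_1$ sum \cite[(17.8.2)]{DLMF}, states that
\[
\sum_{r\in\mathbb Z}\frac{\zeta^r}{1+yB^r}=\frac{\vartheta(-y\zeta)}{\vartheta(\zeta)\vartheta(-y)}\prod_{j\ge1}(1-B^j)^2,\qquad B<|\zeta|<1 .
\]
Take $\zeta=-i/\tau$. Then $\Theta$ has no zeros, and $\arg\Theta(\tau)=-\varphi(y/\tau)-\varphi(1/\tau)$, where
\[
\varphi(s)=-\arg\vartheta(is)=\sum_{j\ge0}\big(\arctan(B^js)-\arctan(B^{j+1}/s)\big),\qquad s>0 .
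\]
We have $\varphi'>0$, and $\varphi(s/B)-\varphi(s)$ is a positive constant. So $\arg\Theta$ has positive derivative in $\tau$, and for fixed $\tau$ it takes every real value as $y$ varies. We can therefore choose $y$ so that $G$ has a simple zero at $\tau_0=B^{-1/2}$, with either sign of $G'(\tau_0)$. Then $G_n$ has zeros $\tau_n\to\tau_0$ with $G_n'(\tau_n)\to G'(\tau_0)$. Let $z$ be the point corresponding to $\tau_n$.

It remains to evaluate $P_n$. Since $(\beta-1)/\beta=2B/(1+B)$ and $(\tau_0+1/\tau_0)^2=(1+B)^2/B$,
\[
\frac1n\log P_n(\tau_n)\to-\frac{\beta-1}{4\beta}\Big(\tau_0+\frac1{\tau_0}\Big)^2+\log\tau_0+\frac1{2\tau_0^2}+\frac12=\log\tau_0 .
\]
Thus $P_n(\tau_n)=\nu^{-1/2+o(1)}$. The other factors in $v_0'(z)$, namely $|c_n|$ and $d\tau/dx$, are $\nu^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The substitution $x=x_0+s_0\tilde x$, $t=s_0^2\tilde t$ preserves \eqref{eq:weak} and $\nu$, and replaces $\ell$ by $\ell/s_0$. We may thus assume $\rho_0=\g$. Fix $\theta_0\in(\theta,\theta_*)$, and set
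\[
\delta=(\theta_*-\theta_0)/2,\qquad t_0=\nu^{1/2-\theta_0}\le\nu^\delta,\qquad E=2+2\|S\|_\g .
\]
Then $t_0EN_*=E\nu^\delta$. By \eqref{eq:weak},
\[
\langle v_t-v_0,\phi\rangle_\nu=\int(\cA\phi-a\,v_t\phi)\,d(\rho_t-\rho_0).
\]
As long as $t\le t_0$ and $\|v_s\|_\nu\le E$ on $[0,t]$, Lemma~\ref{lem:feed} gives $\|v_t-v_0\|_\nu\lesssim\nu^\delta$. By \eqref{eq:v0} and continuity, this holds on all of $[0,t_0]$. Hence $\|v_t-v_0\|_{C_b^2}\lesssim\nu^{\delta-1/2}$ and $\|v_t\|_{C_b^2}\le C\nu^{-1/2}$ there.

Take $\nu$ and $z$ from Proposition~\ref{prop:runge}. Lemma~\ref{lem:sink} applies on $[0,t_0]$ with $M=\nu^{-1/2}$ and $\omega=\nu^\eta$, where $0<\eta<\min(\delta/3,\theta_0-\theta)$. We have $\omega Mt_0=\nu^{\eta-\theta_0}\gg\nu^{-\theta}$. The plus sign and part (i) give the first claim. The minus sign and part (ii), integrated over $[t_0/2,t_0]$, give the second.
\end{proof}

\section{Instability near Equilibrium}\label{sec:near}

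Theorem~\ref{thm:all} detects instability in a short initial layer, and only for non-entire potentials. The next result treats a Gaussian target over long times, in any dimension.

\begin{theorem}\label{thm:near}
Let $d\ge1$, $\pi=\g$, $0<\theta<\theta_*(\ell)$ and $\varepsilon>0$. There is $c>0$ such that, for every small $\nu$, there are densities $\rho_0^\pm$ with the following properties.
\begin{itemize}
\item[(i)] $\|\log(\rho_0^\pm/\pi)\|_{C_b^j}\le C_j\nu^c$ for every $j$, and $\KL(\rho_0^\pm|\pi)\le\nu^{1-2\theta-\varepsilon}$.
\item[(ii)] For all $t\in[\nu^c,\nu^{-c}]$, we have $\Lambda_\nu(\rho_0^+,t)\ge\exp(t\nu^{-\theta})$, and the flows started from $\rho_0^-$ satisfy
\[
\min\{I(\rho_t|\pi),I(\rho_t|\mu_t)\}\ge\exp(t\nu^{-\theta}).
\]
\item[(iii)] If $\theta$ is small enough in terms of $\varepsilon$ and $\ell$, then also $\nabla\log(\rho_0^\pm/\pi)\in\cH^d$ and
\[
\nu^{2\gamma}\|\mathfrak I(\rho_0^\pm,\gamma)\|^2_{\rho_0^\pm}\le\nu^{1-\varepsilon}\qquad\text{for all }\gamma\in(0,1/2].
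\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Choose $\delta,b>0$ such that
\[
\theta<\theta_1:=\min(\theta_*-\delta,\kappa),\qquad\text{where }\kappa:=(\sqrt{1+\delta}-1)^2/(4b^2).
\]
This is possible by taking $\delta$ and then $b$ small; Step 4 makes a different choice. Fix $\eta>0$ with $40\eta<\min(\theta_1-\theta,\delta,\varepsilon)$. Set $M=\nu^{-\theta-\eta}$ and $E=\sqrt\nu M$. Then $EN_*\le\nu^{10\eta}$ and $M\nu^\kappa\le\nu^{10\eta}$.

\textbf{Step 1 (A model velocity).} Let $q_1'<0$ be the derivative of $q_s$ at $s=1$. Choose $z$ with $|z|^2=(1+3\eta)L/|q_1'|$, and let
\[
\Psi_0(x)=\pm\tfrac12|x-z|^2k(x,z)=\pm\tfrac12(\ell^4\Delta_z+d\ell^2)k(x,z).
\]
Its coefficients in the basis $(\sqrt{\lambda_\alpha}e_\alpha)$ of $\cH$ are $\psi_\alpha=\pm\frac12\sqrt{\lambda_\alpha}(\ell^4\Delta+d\ell^2)e_\alpha(z)$. For fixed $u$ near zero, Cauchy's formula and \eqref{eq:mehler} give
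\[
\sum_\alpha\lambda_\alpha^u\psi_\alpha^2\lesssim e^{q_{1+u}|z|^2}=\nu^{(1+3\eta)u+O(u^2)} .
\]
Let $\Psi$ be the part of $\Psi_0$ with $\nu^{1+4\eta}\le\lambda_\alpha\le\nu^{1+2\eta}$. Markov's inequality, with small $u$ of each sign, gives $\|\Psi-\Psi_0\|_{\cH}\le\nu^{c_1}$ for some $c_1>0$. Also $\|\Psi\|_{\cH}\le\|\Psi_0\|_{\cH}=C$. Define
\[
h=-\nu M\,\cT_\g^{-1}\Psi,\qquad \bar v=M\big(x\Psi+(1+\ell^2)\nabla\Psi\big).
\]
Gaussian integration by parts gives $\cT_\g\nabla h=x\,\cT_\g h+(1+\ell^2)\nabla\cT_\g h=-\nu\bar v$. Therefore
\begin{equation}\label{eq:model}
\int h\,\cA\phi\,d\g=-\langle\nabla h,\phi\rangle_\g=\nu\langle\bar v,\phi\rangle_{\cH}.
\end{equation}
The spectral localization of $\Psi$ and \eqref{eq:rec} yield
\begin{equation}\label{eq:sizes}
\|h\|_\nu\le CE\nu^{-4\eta},\qquad\|\bar v\|_{\cH}\lesssim M,\qquad\|\bar v\|_\g+\|\cA\bar v\|_\g\lesssim E\nu^\eta .
\end{equation}
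Since $\Psi_0(z)=0$, $\nabla\Psi_0(z)=0$ and $\nabla^2\Psi_0(z)=\pm I$, we also have
\begin{equation}\label{eq:jet}
|\bar v(z)|+\|\nabla\bar v(z)\mp(1+\ell^2)MI\|\lesssim M\nu^{c_1}.
\end{equation}

\textbf{Step 2 (The initial density).} Let $\chi$ be the indicator of the centered ball of radius $(R+\sqrt{2L})/2$, convolved with $\mathcal N(0,b^2I)$. It is entire, and
\[
|\chi(x+iy)|\le e^{|y|^2/(2b^2)}\chi(x).
\]
Moreover $1-\chi\lesssim\nu^\kappa$ for $|x|^2\le2L$, and $\chi\lesssim\nu^\kappa$ for $|x|\ge R-2$. Put $f=\chi h$ and $\rho_0=\rho_0^\pm\propto e^f\g$. Apply Cauchy's estimates and Lemma~\ref{lem:env} separately for $|x|\le R$ and $|x|>R$. This gives
\[
\|f\|_{C_b^j}\lesssim(N_*+\nu^{\kappa-1/2})\|h\|_\nu\lesssim\nu^{6\eta}.
\]
Also $\KL(\rho_0|\pi)\le C\|f\|_\g^2\le CE^2\nu^{-8\eta}$, so (i) holds. By Lemma~\ref{lem:env}, $\|(1-\chi)h\|_\g\lesssim(\nu^\kappa+\nu^{\theta_*})\|h\|_\nu$ and $\|\cA\phi\|_\g\lesssim\|\phi\|_\nu$. Expanding $e^f$ and using $\int\cA\phi\,d\g=0$ and \eqref{eq:model}, we obtain
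\begin{equation}\label{eq:init}
\Big|\int\cA\phi\,d\rho_0-\nu\langle\bar v,\phi\rangle_{\cH}\Big|\lesssim\nu^{6\eta}\|h\|_\nu\|\phi\|_\nu\lesssim E\nu^{2\eta}\|\phi\|_\nu .
\end{equation}

\textbf{Step 3 (The velocity stays close to the model).} Define $Q$ by
\[
\langle QU,\phi\rangle_\nu=\int\cA U\,\cA\phi\,d\g=-\int U\cdot\nabla\cA\phi\,d\g .
\]
With respect to $\langle\cdot,\cdot\rangle_\nu$, this operator is self-adjoint and nonnegative, and $\|Q\|\lesssim1$. Let $t\le\nu^{-\eta/4}$, and suppose that $\|v_s-\bar v\|_\nu\le E$ on $[0,t]$. By \eqref{eq:weak},
\[
\langle v_t,\phi\rangle_\nu=\int\cA\phi\,d\rho_0+\int\cA\phi\,d(\rho_t-\rho_0)-a\int v_t\cdot\phi\,d(\rho_t-\g).
\]
At $t=0$, this identity, \eqref{eq:init}, \eqref{eq:sizes} and the bound $|\rho_0/\g-1|\lesssim\nu^{6\eta}$ give $\|v_0-\bar v\|_\nu\lesssim E\nu^\eta$. So the supposition holds initially. For $t>0$, we also use Lemma~\ref{lem:feed}, with $E+\|\bar v\|_\nu\lesssim E$ in place of $E$, and get
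\[
\|v_t-\bar v+QU_t\|_\nu\lesssim E\nu^\eta .
\]
By \eqref{eq:sizes}, $\|Q\bar v\|_\nu\lesssim E\nu^\eta$. Hence $W_t=U_t-t\bar v$ satisfies $W_0=0$ and $\|\dot W_t+QW_t\|_\nu\lesssim E\nu^{3\eta/4}$. Since $e^{-tQ}$ is a contraction, $\|W_t\|_\nu\lesssim E\nu^{\eta/2}$, and therefore
\[
\|v_t-\bar v\|_\nu=\|\dot W_t\|_\nu\lesssim E\nu^{\eta/2}.
\]
By continuity, this holds on all of $[0,\nu^{-\eta/4}]$, and $\|v_t-\bar v\|_{C_b^2}\lesssim M\nu^{\eta/2}$ there. In view of \eqref{eq:sizes} and \eqref{eq:jet}, Lemma~\ref{lem:sink} applies with $\omega=\nu^{\min(c_1,\eta)/7}$. As $\omega M\ge\nu^{-\theta-6\eta/7}$, this proves (ii) for $c<\min(\theta,\eta/4)$.

\textbf{Step 4 (The source condition).} Let $s=1+\varepsilon/4$, so that $q_s<0$ and $p_s<p_1$. Take $\delta=\theta_*/2$, and take $b$ so large that $b^{-2}<p_1-p_s$. Steps 1--3 apply for every $\theta<\min(\theta_1,\varepsilon/10)$.

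Only eigenvalues $\lambda_\alpha\ge\nu^2$ occur in $h$. Cauchy--Schwarz and \eqref{eq:mehler} thus give
\[
|f(x+iy)|^2\le C\nu^{-\varepsilon/2}\|h\|_{\cH}^2\,e^{q_s|x|^2+(p_s+b^{-2})|y|^2}.
\]
By Cauchy's estimates, $|\nabla f|^2$ obeys the same bound with an extra factor $e^{C(|x|+|y|)}$. An entire function $\phi$ that is real on $\R^d$ belongs to $\cH$ exactly when $\int|\phi(x+iy)|^2e^{-p_1|y|^2}dx\,dy$ is finite, and this integral is a fixed multiple of $\|\phi\|_{\cH}^2$ \cite{SHS06}. Hence $\|\nabla f\|_{\cH}^2\le C\nu^{-\varepsilon/2}\|h\|_{\cH}^2$. Lemma~\ref{lem:env} gives $\|\nabla f\|_{\rho_0}\lesssim\|h\|_\nu$. Expanding in the eigenbasis of $\cT_{\rho_0}$ and using $(\nu/\lambda)^{2\gamma}\le1+\nu/\lambda$, we conclude that
\[
\nu^{2\gamma}\|\mathfrak I(\rho_0,\gamma)\|_{\rho_0}^2\le\|\nabla f\|_{\rho_0}^2+\nu\|\nabla f\|_{\cH}^2\lesssim\nu^{1-2\theta-10\eta-\varepsilon/2}.
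\]
Since $2\theta+10\eta<\varepsilon/2$, this proves (iii).
\end{proof}

\begin{remark}[Sharpness in the initial entropy]
For these data, Theorem~\ref{thm:upper} gives $I(\rho_1|\pi)\le\exp(C\nu^{-\theta-\varepsilon/2})$. So the power of $K/\nu$ in its second bound is optimal for every bandwidth. An initial entropy $O(\nu)$ keeps a bounded Fisher information bounded up to time one, whereas an initial entropy $\nu^{1-\varepsilon}$ does not.
\end{remark}

\begin{remark}[The source condition]
Theorems~\ref{thm:all} and~\ref{thm:near} are consistent with \eqref{eq:source}. They show that its right side can be at least of order $\exp(\nu^{-\theta})$, however $\gamma_t$ is chosen. By Theorem~\ref{thm:near}(iii), \eqref{eq:source} becomes false for every $\gamma\in(0,1/2]$ if $\mathfrak I(\rho_t,\gamma_t)$ is replaced by $\mathfrak I(\rho_0,\gamma)$, even after multiplying the right side by any power of $1/\nu$.
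\end{remark}

\begin{remark}[Scope]
The lower bounds concern a fixed bandwidth and are asymptotic. The exponent $\theta_*$ is small for moderate bandwidths; for instance $\theta_*(1)\approx0.014$. The stretched or compressed region carries vanishing mass, so nothing here excludes convergence to the WGF in $\cW_2$ or in relative entropy. We do not know whether Theorem~\ref{thm:all} holds at each fixed positive time, or in higher dimensions.
\end{remark}

\end{document}
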